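\documentclass{article}

\usepackage{natbib}
\usepackage[left=1.25in, top=1in, bottom=1in, right=1.25in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\id}{id}

\title{A Direct Proof that Reciprocal Agglomerative Clustering Is Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hierarchical Agglomerative Clustering (HAC) builds a hierarchy one closest pair at a time, while Reciprocal Agglomerative Clustering (RAC) merges all reciprocal nearest neighbors at once. The main theorem of \citet{sumengen2021scaling} says that the two hierarchies coincide for every reducible linkage. In this paper, we prove this theorem with one extremal choice and one chain of three inequalities. The proof never reorders merges or splits a parallel round into single steps. It also covers ties, which the original proof leaves out.
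\end{abstract}

\section{Introduction}

Clustering is a basic tool for organizing unlabeled data, and Hierarchical Agglomerative Clustering (HAC) is a standard way to obtain clusters at every resolution. Each step of HAC asks for a minimum over the whole data set, which is an obstacle when the data are spread over many machines.

\citet{sumengen2021scaling} avoid this obstacle with Reciprocal Agglomerative Clustering (RAC), in which two clusters merge as soon as each is the nearest neighbor of the other. Their Theorem~1 states that, for reducible linkages, this local rule gives exactly the hierarchy of HAC. Their proof moves merges to the front of an execution of HAC, one at a time, and checks that the rest of the execution is undisturbed. We show that no such rearrangement is needed: HAC can always take its next merge from the list that RAC has produced.

We recall HAC and discuss earlier proofs in Section~\ref{sec:hac}, and we describe RAC in Section~\ref{sec:rac}. In Section~\ref{sec:proofs} we prove the correctness of RAC (Theorem~\ref{thm:main}) from the definitions alone. The closest earlier argument is that of \citet{dhulipala2023terahac}, whose opening step we share. We complement the theorem with a tie-breaking rule under which the two algorithms agree on every input (Corollary~\ref{cor:ties}).

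\section{Hierarchical Agglomerative Clustering}
\label{sec:hac}

The input is a partition $\cC$ of a finite set $V$ of datapoints. A \emph{cluster} is a nonempty union of members of $\cC$. A \emph{linkage} $W$ assigns a dissimilarity $W(A,B)=W(B,A)$ to any two disjoint clusters. We only ever compare dissimilarities, so they may lie in any totally ordered set.

A \emph{closest pair} of a partition is a pair of distinct clusters of that partition minimizing $W$. Starting from $\cC$, HAC replaces a closest pair $\{A,B\}$ by $A\cup B$, and repeats this until only $V$ is left. Its output is the unordered set of the $|\cC|-1$ pairs that it merged. When there are several closest pairs, each choice gives a valid \emph{execution} of HAC.

As in \citet{sumengen2021scaling}, $W$ is \emph{reducible} if
\[
W(A\cup B,C)\geq \min\bigl(W(A,C),W(B,C)\bigr)
\]
for all disjoint clusters $A,B,C$. Single, complete and average linkage are examples. Applying the definition $k-1$ times gives, for disjoint clusters $A,X_1,\dots,X_k$,
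\begin{equation}
\label{eq:pieces}
W(A,X_i)\leq W(A,X_1\cup\dots\cup X_k)\quad\text{for some } i.
\end{equation}
In words, some piece of a cluster is at least as close to $A$ as the whole.

Reducibility and the merging of reciprocal nearest neighbors are classical \citep{bruynooghe1978,derham1980,murtagh1983survey}. For one merge at a time, equivalence with HAC was proved by \citet{gronau2007optimal} and by \citet{mullner2011modern}, who pays particular attention to ties. These proofs rearrange merges. \citet[Lemma~3.2]{mamano2019} give a compact tie-free adaptation of M\"ullner's proof, stated for a traveling salesman heuristic. It has the same three parts as the proof of \citet{sumengen2021scaling}: a reciprocal pair survives until HAC merges it; performing that merge first changes no other merge, by a step-by-step comparison of two executions; and an induction on the input finishes the argument. Without ties, one can also phrase the rearrangement as a confluence argument in the style of \citet{newman1942}, after serializing each round. With ties, confluence fails.

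\citet[Lemma~4]{dhulipala2023terahac} take another route, in the more general setting of approximate HAC. They fix the computed tree, take a best pair in a partition into nodes of that tree, and look at the member of the pair that was merged first. We begin in the same way. They go on to record for each cluster the worst merge used to build it, prove an invariant for this quantity (their Lemmas~1 and~2 and Claim~1), and descend into a subtree to find a merge that is currently available. For the exact theorem, we replace these steps by two changes. We choose the earliest merge over \emph{all} closest pairs, and we apply \eqref{eq:pieces} to the partner in that merge. The chosen merge then turns out to be a closest pair itself.

\section{Reciprocal Agglomerative Clustering}
\label{sec:rac}

In a partition, $A'\neq A$ is a \emph{nearest neighbor} of $A$ if $W(A,A')\leq W(A,Y)$ for every cluster $Y\neq A$ of the partition. RAC works in rounds. In each round, every cluster points to a nearest neighbor, and all pairs that point to each other are merged simultaneously. These pairs are disjoint. The output is again the unordered set of the $|\cC|-1$ merged pairs.

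Ties may be broken in any way that lets each round merge at least one pair. For example, any ordering of the current clusters will do: the first cluster that belongs to a closest pair is pointed back to by the cluster it points to.

We write an execution of RAC as a sequence of partitions
\[
\cC=\cR_0,\ \cR_1,\ \dots,\ \cR_m=\{V\},
\]
where round $t$ turns $\cR_t$ into $\cR_{t+1}$. Each partition refines all the later ones.

\section{Theoretical Results}
\label{sec:proofs}

Section~\ref{sec:correctness} contains the entire proof of correctness. Section~\ref{sec:ties} is a supplement on tie-breaking.

\subsection{Proof of Correctness}
\label{sec:correctness}

The idea is as follows. Suppose that HAC is about to merge $A$ with $B$, and that RAC merges $A$ with $A'$ no later than it merges $B$. Then RAC had the pieces of $B$ to choose from and took $A'$, while HAC has the pieces of $A'$ to choose from and takes $B$. By \eqref{eq:pieces}, each choice is at least as good as the other.

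\begin{theorem}
\label{thm:main}
Let $W$ be a reducible linkage. Every execution of RAC on $\cC$ has the same output as some execution of HAC on $\cC$. In particular,
\[
\mathrm{HAC}(\cC)=\mathrm{RAC}(\cC)
\]
whenever the left side does not depend on tie-breaking, as is the case when there are no ties.
\end{theorem}

\begin{proof}
Fix an execution $\cR_0,\dots,\cR_m$ of RAC, and call a cluster a \emph{node} if it belongs to some $\cR_s$.

\begin{lemma}
\label{lem:closest}
If $\cH$ is a partition of $V$ into two or more nodes, then RAC merges some closest pair of $\cH$.
\end{lemma}

\begin{proof}
Call a cluster of $\cH$ \emph{tight} if it belongs to a closest pair of $\cH$. Since RAC merges every node other than $V$, there is a first round $t$ in which it merges a tight cluster $A$, say with $A'$. Let $\{A,B\}$ be a closest pair of $\cH$. We make two observations.
\begin{enumerate}[label=(\alph*)]
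\item \emph{Every tight cluster is a union of clusters of $\cR_t$.} Indeed, it belongs to $\cR_s$, where $s\geq t$ is the round in which it is merged.
\item \emph{$A'$ is a union of clusters of $\cH$.} Indeed, a cluster of $\cR_s$ that meets $A'$ lies inside $A'$ if $s\leq t$, and contains $A\cup A'$ if $s>t$. No cluster of $\cH$ contains $A\cup A'$, because $A\in\cH$.
\end{enumerate}
Applying \eqref{eq:pieces} to $A'$ and to $B$, we find $X\in\cH$ inside $A'$ and $Y\in\cR_t$ inside $B$ that satisfy the outer inequalities in
\begin{equation}
\label{eq:chain}
W(A,X)\;\leq\; W(A,A')\;\leq\; W(A,Y)\;\leq\; W(A,B).
\end{equation}
The middle inequality holds because $A'$ is a nearest neighbor of $A$ in $\cR_t$. Hence $\{A,X\}$ is a closest pair of $\cH$, and $X$ is tight. By (a), $X$ is a union of clusters of $\cR_t$. It lies inside the single cluster $A'\in\cR_t$, so $X=A'$.
\end{proof}

Now run HAC from $\cC$, which is a partition into nodes, and at each step merge the closest pair supplied by Lemma~\ref{lem:closest}. The union of this pair is a node, so the lemma keeps applying. This execution of HAC performs $|\cC|-1$ distinct merges of RAC, which is all of them.
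\end{proof}

The proof does not use the fact that a round merges \emph{all} reciprocal pairs. It therefore applies unchanged to any schedule of reciprocal merges, such as that of the nearest neighbor chain algorithm.

\subsection{Tie-breaking guarantees}
\label{sec:ties}

In Theorem~\ref{thm:main}, ``some execution'' cannot be replaced by ``every execution'': on the points $0,1,2$ of the real line, HAC itself has two different outputs. However, a suitable form of the usual tie-breaking by index makes the two algorithms agree on all inputs.

Give the members of $\cC$ distinct integer identifiers, and let $\id(A)$ be the smallest identifier inside a cluster $A$, as in the implementation of \citet{sumengen2021scaling}. Put
\[
\tau(A,B)=2^{-\id(A)}+2^{-\id(B)}.
\]

\begin{corollary}
\label{cor:ties}
Let $W$ be a reducible linkage. If both algorithms break ties in favor of the pair with smaller $\tau$, then $\mathrm{HAC}(\cC)=\mathrm{RAC}(\cC)$ for every $\cC$.
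\end{corollary}

\begin{proof}
Both algorithms now run with the lexicographically ordered linkage $W^*=(W,\tau)$. This linkage is reducible: if, say, $W(A,C)\leq W(B,C)$, then each coordinate of $W^*(A\cup B,C)$ is at least the corresponding coordinate of $W^*(A,C)$. Distinct pairs of a partition have distinct values of $\tau$, so HAC has only one execution under $W^*$. Apply Theorem~\ref{thm:main} to $W^*$.
\end{proof}

For RAC, this rule says that among equally near neighbors a cluster points to the one with the \emph{largest} identifier. The direction matters. Take single linkage on the points $0,1,3,5$, with identifiers $1,4,3,2$ respectively, and break ties in favor of larger $\tau$. Then RAC forms $\{0,1\}$ and $\{3,5\}$, whereas HAC forms $\{0,1\}$ and then $\{0,1,3\}$.

\section{Conclusion}

We have shown that the exactness of RAC follows from the single chain \eqref{eq:chain}, which handles parallel rounds and ties together. The argument needs no lemma on the survival of reciprocal pairs, no exchange of merges, and no invariant on merge heights. It covers every linkage that is reducible in the sense of \citet{sumengen2021scaling}. Like their theorem, it does not address linkages such as Ward's, which satisfy only a conditional form of reducibility; for those, see \citet{mullner2011modern}.

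\end{document}
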